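# On the Cost of Steep Monotonicity in Interior Point Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anstreicher showed that Ye's scaled potential algorithm keeps its complexity when primal steps may not raise the objective. We study a stronger demand: each step must gain a fraction θ of the decrease given by the affine scaling step of the same scaled length. The potential function argument survives up to θ of order $n^{-1/2}$, and no further. We then prove lower bounds for all methods whose steps have scaled length at most 1/2. Let $\varepsilon=\sqrt{1-\theta^2}$, and let $L$ measure, logarithmically, how close the starting point is to the boundary. On a linear program with $n$ inequalities, halving the gap can take $\Omega(\sqrt nL/\varepsilon)$ steps, provided that $\varepsilon\ge n^{-1/2}$ and $L\ge C\ln n$. A matching upper bound holds, up to an additive term that is exponential in $n$ but independent of $L$. A single convex quadratic constraint raises the worst case to $\Theta(\sqrt nL/\varepsilon^2)$, for all $0<\varepsilon\le1$ and $L\ge C(1+\varepsilon\sqrt n)\ln(n/\varepsilon)$.

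## 1. INTRODUCTION

The potential reduction algorithm of Ye (1991) may increase the true objective. Anstreicher (1991) removed this defect by projecting any offending direction onto the current objective flat. The modified algorithm has the same complexity bound, but a projected step leaves the objective unchanged. At the other extreme is the affine scaling algorithm of Dikin (1967), which lowers the objective as fast as possible for a given scaled steplength.

This note asks how far Anstreicher's requirement can be pushed toward Dikin's. Call a step *θ-steep* if it gains at least θ times the decrease of the affine scaling step of equal scaled length. Monotonicity is the case $\theta=0$, and affine scaling is $\theta=1$. The sine of the angle allowed between the two steps is $\varepsilon=\sqrt{1-\theta^2}$.

Earlier work mostly concerns the ends of this range. Mizuno, Todd, and Tunçel (1994) study monotonicity in primal-dual methods. Megiddo and Shub (1989) show that affine scaling trajectories started near the boundary can visit every vertex of a Klee–Minty cube. Polynomial relatives of Dikin's method insert centering steps [Barnes, Chopra, and Jensen (1988)] or change the direction [Monteiro, Adler, and Resende (1990); Renegar and Sondjaja (2014)]. Bertsimas and Luo (1997) prove that several potential reduction algorithms need $\Omega(\sqrt nL)$ iterations. Lower bounds for arbitrary short-step methods follow from Riemannian distances, as in Nesterov and Todd (2002). Those distances are $O(\sqrt nL)$ in our setting, so they cannot detect the cost of steepness. We know of no published lower bound that depends on the angle.

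In Section 2 we show that Anstreicher's argument extends to $\theta\le1/(20\sqrt n)$. For $\theta>1/\sqrt{n-1}$ it fails: there are points where no dual step and no θ-steep primal step lowers the potential.

The main results, in Sections 3 and 4, hold for any choice of θ-steep steps of scaled length at most 1/2, even a choice made with full knowledge of the solution. Linear programs can require $\Omega(\sqrt nL/\varepsilon)$ steps when $\varepsilon\ge n^{-1/2}$ and $L\ge C\ln n$. For smaller ε, down to $2^{-\Omega(n)}$, the bound persists for large $L$, with a loss of $O(\log^{3/2}(1/\varepsilon))$. One convex quadratic constraint raises the bound to $\Omega(\sqrt nL/\varepsilon^2)$ when $L\ge C(1+\varepsilon\sqrt n)\ln(n/\varepsilon)$. Section 5 shows that the quadratic bound is exact, and that for $\varepsilon\ge n^{-1/2}$ the linear bound is exact as $L\to\infty$.

The lower bounds do not cover long steps. The parameter $L$ is the logarithm of a geometric ratio, not an encoding length. Throughout, $C$ is a sufficiently large absolute constant, and all implied constants are absolute.

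Several ingredients are borrowed. Along an affine scaling trajectory the barrier gradient changes only by multiples of the objective [Bayer and Lagarias (1989); Adler and Monteiro (1991)], and our lower bounds rest on a perturbed, discrete form of this fact. The folding constraints resemble those of Ben-Tal and Nemirovski (2001). The attraction of affine scaling steps to a curved boundary appears in Muramatsu (1998). The upper bound for linear programs is inspired by the fact that a central path is nearly straight outside a bounded number of turns [Vavasis and Ye (1996); Allamigeon et al. (2022)].

## 2. STEEP STEPS AND THE POTENTIAL FUNCTION

Consider the problem

$$\text{LP}:\qquad \min\ c^Tx:\quad Ax=b,\quad x\ge0,$$

in $n$ variables, where $A$ has full row rank and $c$ is not in its row space. Let $e$ be the vector of ones, and let $\circ$ denote the componentwise product. At a feasible $x>0$, put $X=\operatorname{diag}(x)$, let $P$ be the orthogonal projector onto the nullspace of $AX$, and define

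$$\gamma=\|PXc\|,\qquad u=PXc/\gamma,\qquad Q=P-uu^T.$$

A step $h$ with $Ah=0$ has scaled form $\eta=X^{-1}h$, and $c^Th=\gamma u^T\eta$. It is θ-steep if $-u^T\eta\ge\theta\|\eta\|$.

For a dual slack $s>0$, the scaled potential algorithm uses

$$G(x,s)=q\ln(x^Ts)-\sum_j\ln x_j-\sum_j\ln s_j,\qquad q\ge n+\sqrt n.$$

The projected scaled gradient is $d=(q\gamma/x^Ts)u-Pe$, and for $\|\eta\|<1$ one has the standard estimate

$$G(x+h,s)-G(x,s)\le d^T\eta+\frac{\|\eta\|^2}{2(1-\|\eta\|)}.\tag{2.1}$$

Let $d'=d$ if $u^Td\ge0$, and $d'=Qd$ otherwise. If $\|d'\|<0.2$, a dual step lowers $G$ by an absolute constant [Anstreicher (1991, Section 2 and Proposition 3.2)].

**PROPOSITION 2.1.** *If $\theta\le1/(20\sqrt n)$, then at every interior pair $(x,s)$ either a dual step or a θ-steep primal step lowers $G$ by an absolute constant. If $n\ge3$ and $1/\sqrt{n-1}<\theta\le1$, there are an LP and an interior pair at which no dual step and no θ-steep primal step, of any length, lowers $G$.*

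*Proof.* For the first claim we may assume $\|d'\|\ge0.2$. Put $f=d'/\|d'\|+2\theta u$. Then $\|f\|\le2$ and $u^Tf\ge2\theta$, so $-f$ is θ-steep. Since $d^Td'=\|d'\|^2$ and $u^Td\ge-\sqrt n$, we have $d^Tf\ge0.1$. Now apply (2.1) with $\eta=-f/(40\|f\|)$.

For the second claim, choose $\tau\in(0,1)$ so that $\theta^2(1+B^2)>1$, where $B=(1-\tau)\sqrt{n-2}$. For small $\delta>0$ let

$$x=e,\qquad c=s=(\delta,\tau,\dots,\tau,s_n)^T,\qquad e^Ts=q.$$

Let the nullspace of $A$ be spanned by $f=(0,1,\dots,1,0)^T$ and $s^{-1}-e$, and put $b=Ae$. Concavity of the logarithm gives $\sum_j\ln(1+\eta_j)\le q\ln(1+e^T\eta/q)$. Therefore multiplying either $x$ or $s$ componentwise by $e+\eta>0$ cannot lower $G$ unless $(s-e)^T\eta<0$.

On a dual step, $s\circ\eta$ is orthogonal to $s^{-1}-e$, so $(s-e)^T\eta=0$.

As $\delta\to0$, the nullspace of $A$ tends to the span of $f$ and the first coordinate vector $e_1$. Moreover $u\to f/\|f\|$ and $P(s-e)\to-e_1-Bf/\|f\|$. In the limit every θ-steep unit vector satisfies

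$$(s-e)^T\eta\ge\theta B-\sqrt{1-\theta^2}>0.$$

By compactness, positivity persists for small δ. ∎

We now drop the potential function and allow any method. From here on, a nonconstant objective $c^Tx$ is minimized over a compact set $\mathcal P$. This set is given by $n$ inequalities $f_j(x)\ge0$ that can hold strictly, with each $f_j$ affine or concave quadratic. When all $f_j$ are affine, taking the slacks as variables gives the form LP.

Let $F=-\sum_j\ln f_j$. Its Hessian $H$ at $x$ defines an inner product $\langle\cdot,\cdot\rangle_x$, a norm $\|\cdot\|_x$, and a dual norm $\|\cdot\|_x^*$. Put $\gamma=\|c\|_x^*$. The unit affine scaling direction is $a=-H^{-1}c/\gamma$, so that $c^Th=-\gamma\langle a,h\rangle_x$. A step is θ-steep if

$$h=\mu a+r,\qquad \mu\ge0,\qquad c^Tr=0,\qquad \|r\|_x\le\varepsilon\|h\|_x.\tag{2.2}$$

For LP this agrees with the earlier definition. We assume $0<\varepsilon\le1$.

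A *θ-sequence* is a finite sequence of θ-steep steps, each with $\|h\|_x\le1/2$. Its *length* $\ell$ is the sum of these norms. The *gap* at $x$ is $c^Tx$ minus the optimal value. A starting point $x^0$ has *depth at most $L$* if

$$x^0-2^{-L}(x-x^0)\in\mathcal P\qquad\text{for all }x\in\mathcal P.$$

For LP this says that every feasible $x$ satisfies $x\le(1+2^L)x^0$.

## 3. A LOWER BOUND FOR LINEAR PROGRAMS

The example consists of $K$ chains of constraints driven by one variable $y$. A chain that stays near the boundary slows the advance of $y$. Moving half of the chains away from the boundary must be paid for by the components $r$ in (2.2).

Fix integers $K,m\ge1$ and a number $\Lambda\ge2^{m+7}$. Put $U=2^mK$ and $M=\exp\Lambda$. For $g=0,\dots,K-1$, write $v_{g0}=y-g$, and consider

$$\begin{aligned}\max\ y:\quad &v_{gi}\ge\pm\,(v_{g,i-1}-2^{m-i}K)\qquad(1\le i\le m),\\ &v_{gm}\le10U,\qquad y\le8U.\end{aligned}\tag{3.1}$$

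There are $K(2m+1)+1$ inequalities, and the last may be repeated to increase their number. All variables and slacks are $O(U)$ on the feasible set. The optimal value is $8U$.

When discussing one chain we omit $g$ and write

$$d_i=v_{i-1}-2^{m-i}K,\qquad s_i^\pm=v_i\mp d_i,\qquad \psi_i=\frac1{s_i^+}+\frac1{s_i^-},\qquad \psi_{m+1}=\frac1{10U-v_m}.$$

The starting point is $y=1$, $v_i=|d_i|+M^{-3(m+1-i)}$. Thus the initial value $\psi_i^0$ lies between $M^{3(m+1-i)}$ and twice that number. The depth is at most $\log_2(UM^{3m})+O(1)$.

Let $D_i(y)$ and $V_i(y)$ be the values of $d_i$ and $v_i$ when every $v_l$ equals $|d_l|$. The function $D_i$ has $2^{i-1}$ monotone pieces. The function $V_m$ is the distance from $y$ to the set

$$\{g+K,\ g+3K,\ \dots,\ g+(2^m-1)K\}.\tag{3.2}$$

For different $g$ these are disjoint sets of integers in $[1,U-1]$.

For any step, let λ be the Euclidean norm of the vector of relative changes in the slacks of (3.1). Here $\lambda=\|h\|_x$, but in Section 4 the two will differ.

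**PROPOSITION 3.1.** *If a θ-sequence with at most $M$ steps reaches $y\ge U$, then*

$$\varepsilon\ell\ge\sqrt K\Lambda/24\qquad\text{or}\qquad\sum\lambda\ge2^{m-3}K\Lambda.$$

*Proof.* Suppose that the first inequality fails. On each step, let $\rho_g$ be the norm of the relative changes that $r$ produces in the slacks of chain $g$. Then $\sum_g\rho_g\le\sqrt K\varepsilon\|h\|_x$. Hence, for at least half of the chains, the sum of $\rho_g$ over all steps is at most $\Lambda/12$. Fix such a chain. We show by induction that at every iterate

$$\psi_i\ge\psi_i^0/M\quad(1\le i\le m),\qquad \psi_i\le M\psi_i^0\quad(2\le i\le m).\tag{3.3}$$

Consider a step from a point satisfying (3.3). There $\psi_m\ge M^2$, and $\psi_{i+1}\le2\psi_i/M$ for $i<m$. Also $v_l-|d_l|=\min s_l^\pm\le2/\psi_l$, and no slack grows by a factor above $3/2$ during the step. So along the entire step

$$|v_i-V_i(y)|\le\sum_{l\le i}3/\psi_l\le5/\psi_i,\tag{3.4}$$

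with the ψ's evaluated at its start. In particular $\psi_{m+1}\le1\le2\psi_m/M$.

Let $\eta^\pm$ be the relative changes in $s_i^\pm$, and define their weighted mean

$$\bar\eta=\frac1{\psi_i}\left(\frac{\eta^+}{s_i^+}+\frac{\eta^-}{s_i^-}\right).$$

The objective does not involve $v_i$, so the coordinate vector of $v_i$ is orthogonal to $a$ in $\langle\cdot,\cdot\rangle_x$. Its inner products with $h$ and $r$ therefore agree. The first is within $\psi_{i+1}/2$ of $\psi_i\bar\eta$. The second is at most $\psi_i\rho_g+\psi_{i+1}/2$ in absolute value. Thus

$$|\bar\eta|\le\rho_g+2/M.\tag{3.5}$$

By Jensen's inequality, the new value of $\psi_i$ is at least $\psi_i/(1+\bar\eta)$. The total decrease of $\ln\psi_i$ is therefore at most $\Lambda/12+2\le\Lambda$. This gives the first part of (3.3).

For the second part let $i\ge2$, and suppose that $D_i(y)$ is at least as large after the step as before it. Put $\Psi=1/s_i^++3/s_i^-$, so that $\psi_i\le\Psi\le3\psi_i$. Its change is

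$$\Delta\Psi=-\frac{\eta^+}{s_i^+(1+\eta^+)}-\frac{3\eta^-}{s_i^-(1+\eta^-)}.$$

We bound this using $|\eta^\pm|\le1/2$.

- If $\eta^+,\eta^-\ge0$, then $\Delta\Psi\le0$.
- If $\eta^+,\eta^-\le0$, then $\Delta\Psi\le6\psi_i|\bar\eta|$.
- If $\eta^+\le0\le\eta^-$, then $\Delta\Psi\le-2\psi_i\bar\eta$.
- If $\eta^-<0<\eta^+$, then $|\Delta s_i^-|\le-2\Delta d_i\le20/\psi_{i-1}$, by (3.4) at level $i-1$. Hence $|\eta^-|\le40/M$ and $\Delta\Psi\le80\Psi/M$.

In every case $\ln\Psi$ rises by at most $6\rho_g+80/M$. On steps where $D_i(y)$ falls, the same holds for $3/s_i^++1/s_i^-$.

Since $y$ is monotone, the steps split into at most $2^m$ consecutive runs on each of which the successive values of $D_i(y)$ are monotone. Consequently

$$\ln(\psi_i/\psi_i^0)\le2^m\ln3+\Lambda/2+80\le\Lambda,$$

and the induction is complete.

Now join the iterates by line segments. Let $j$ belong to the set (3.2) for this chain. Between the first times at which $y=j$ and $y=j+1$, (3.4) shows that $v_m$ grows from at most $5/M^2$ to at least $1/2$. So $\ln v_m$ grows by at least Λ. Since $2v_m=s_m^++s_m^-$, the derivative of $\ln v_m$ along a step parametrized by $[0,1]$ is at most $2\lambda$. The chains under consideration supply at least $2^{m-2}K$ such time intervals, with disjoint interiors. The second inequality follows. ∎

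**PROPOSITION 3.2.** *Let $m=\max\{1,\lceil\log_2(1/(n\varepsilon^2))\rceil\}$, and suppose that $n\ge2m+2$ and $L\ge Cm(2^m+\ln n)$. There are a linear program with $n$ inequalities and a starting point of depth at most $L$ such that every θ-sequence that halves the gap has*

$$\Omega\!\left(\frac{\sqrt n\,L}{m^{3/2}\,\varepsilon}\right)$$

*steps. In particular, $\Omega(\sqrt nL/\varepsilon)$ steps are needed when $\varepsilon\ge n^{-1/2}$.*

*Proof.* Use (3.1) with $K=\lfloor(n-1)/(2m+1)\rfloor\ge n/(8m)$ and $\Lambda=L/(6m)$. The depth is at most $L$, and halving the gap requires $y\ge U$.

The choice of $m$ gives $2^m\sqrt K\ge2^{m/2}\sqrt{n/8}\ge1/(3\varepsilon)$. If there are at most $M$ steps, either alternative of Proposition 3.1 therefore gives

$$\ell\ge\frac{\sqrt K\Lambda}{24\varepsilon},\tag{3.6}$$

and the number of steps is at least $2\ell$. If there are more than $M$ steps, we use $M\ge n2^{m/2}\Lambda\ge\sqrt K\Lambda/\varepsilon$. ∎

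## 4. ONE QUADRATIC CONSTRAINT

Take $m=1$ in (3.1), so that $U=2K$. Instead of maximizing $y$, maximize $\sqrt y$ by means of a new variable $p$:

$$\max\ p:\qquad p^2\le y,\qquad (y,v)\text{ feasible for (3.1)}.\tag{4.1}$$

Start at the same $(y,v)$, with $p=1/2$.

Proposition 3.1 remains valid for (4.1). Neither the new objective nor the new constraint involves $v$, and monotonicity of $y$ was used only for levels $i\ge2$.

We will show that, for small ε, most of the length of an efficient sequence is travel along the curved boundary. A tangential step of size κ lowers the logarithm of the quadratic slack by about $\kappa^2/2$, and the component $r$ can restore only about $\varepsilon\kappa$. The average step must therefore have size $O(\varepsilon)$.

**PROPOSITION 4.1.** *Let $n\ge5$ and $L\ge C(1+\varepsilon\sqrt n)\ln(n/\varepsilon)$. There are a problem with $n-1$ linear inequalities and one convex quadratic inequality, and a starting point of depth at most $L$, such that every θ-sequence that halves the gap has $\Omega(\sqrt nL/\varepsilon^2)$ steps.*

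*Proof.* Use (4.1) with $K=\lfloor(n-2)/3\rfloor$, $\Lambda=L/6$, and at most two extra copies of $y\le8U$. The depth is at most $L$. We may assume that there are at most $N_0=\sqrt nL/\varepsilon^2$ steps. Put $Z=1+\ln(16UN_0^2)$. By taking $C$ large, we ensure that $N_0\le M$ and that

$$(1+\varepsilon\sqrt n)\,Z/\Lambda\ \text{ is below any prescribed absolute constant.}\tag{4.2}$$

Write $\omega=p^2$, $\delta=y-\omega$, and $\zeta=-\ln\delta$. Along the sequence ω is nondecreasing, and halving the gap requires $\omega\ge2U$.

*One step.* For a direction $h$ define $\xi=(h_y-2ph_p)/\delta$ and $\kappa=h_p\sqrt{2/\delta}$. Then

$$\|h\|_x^2=\xi^2+\kappa^2+\lambda^2,\qquad \Delta\zeta=-\ln(1+\xi-\kappa^2/2).$$

In particular $|\Delta\zeta|\le1$ on each step.

Let $S$ be the least value of λ among directions with $h_y=1$. The direction $a$ has least norm among directions with the same $p$-component. Hence $\lambda(a)=S|a_y|$, and stationarity in $a_y$ gives

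$$a_y=\frac{2pa_p}{1+\delta^2S^2}>0,\qquad \xi(a)=-\delta S^2a_y\le0.\tag{4.3}$$

By (2.2), every step has $\xi\le\varepsilon\|h\|_x$. Since $\Delta\zeta\ge\kappa^2/2-\xi$, it follows that

$$\Delta\zeta\ge-\varepsilon\|h\|_x,\qquad \Delta\zeta\ge|\xi|+\kappa^2/2-2\varepsilon\|h\|_x.\tag{4.4}$$

Let $D$ be the distance from ω to the nearest integer. We claim that

$$\lambda\le|\xi|+2\varepsilon\|h\|_x+O\!\left(\min\left\{1,\frac{\Delta\omega}{D+\delta}\right\}\right).\tag{4.5}$$

If $\delta S\ge1$, then (4.3) gives $\lambda(a)\le|\xi(a)|$, and the first two terms suffice.

If $\delta S<1$, then (4.3) and $r_p=0$ give $\lambda\le S\Delta\omega+\varepsilon\|h\|_x$. Since also $\lambda\le1/2$, it is enough to show that $S=O(1/(D+\delta))$. This is immediate when $\delta\ge D/2$. Otherwise $y$ is at distance at least $D/2$ from the integers. We use (4.5) only at points with $\omega<U+1/2$, so in this case $y\le2U$.

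Take $h_y=1$ and move each $v_{g1}$ as follows. If both slacks $s_1^\pm$ are at least $U$, hold $v_{g1}$ fixed. Otherwise keep the smaller slack fixed; in this case $10U-v_{g1}\ge U$. Chain $g$ contributes at most $(y-K-g)^{-2}+2U^{-2}$ to $\lambda^2$. Summing gives $S=O(1/D)$, which proves (4.5).

*Summing over the steps.* Call a step *fast* if $\Delta\omega\ge1/(2N_0)$. Whenever ω traverses an interval of length $1/2$, some fast step overlaps its interior. Since $p\le\sqrt{8U}$ and $h_p\le\sqrt{\delta/8}$, we have $\Delta\omega\le2\sqrt{U\delta}$. So $\zeta\le Z$ at both ends of a fast step.

Stop the sequence after the first fast step that ends with $\omega\ge U$. All retained steps start with $\omega<U+1/2$. Let $N$ be their number and $\ell$ their total length. Initially $\zeta>0$, and finally $\zeta\le Z$, so (4.4) gives

$$\sum|\Delta\zeta|\le2\varepsilon\ell+Z,\qquad \sum\left(|\xi|+\kappa^2/2\right)\le2\varepsilon\ell+Z.\tag{4.6}$$

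Group the steps according to the interval $[j,j+1)$, $0\le j\le U$, that contains their starting value of ω. Each nonempty group has a starting point with $\zeta\le Z$. For $j<U$, take an endpoint of a fast step overlapping $(j+1/2,j+1)$. For $j=U$, take the start of the last step.

The least starting slack $\delta_j$ in group $j$ thus satisfies $-\ln\delta_j\le Z+T_j$, where $T_j$ is the sum of $|\Delta\zeta|$ over the group. Because $D$ is 1-Lipschitz in ω,

$$\min\left\{1,\frac{\Delta\omega}{D+\delta_j}\right\}\le2\ln\left(1+\frac{\Delta\omega}{D+\delta_j}\right)\le2\int_\omega^{\omega+\Delta\omega}\frac{d\omega'}{D(\omega')+\delta_j}.$$

All steps of the group except possibly the last stay in $[j,j+1)$. The minima in (4.5) therefore sum, over the group, to at most $1+4\ln(1+1/(2\delta_j))=O(Z+T_j)$. With (4.6) we obtain

$$\sum(\lambda+|\xi|)=O(\varepsilon\ell+KZ).\tag{4.7}$$

*Counting the steps.* By Proposition 3.1, either $\varepsilon\ell\ge\sqrt K\Lambda/24$ or $\sum\lambda\ge K\Lambda/4$. In the second case, (4.7) and (4.2) give $\varepsilon\ell=\Omega(K\Lambda)$. In both cases

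$$\ell=\Omega(\sqrt K\Lambda/\varepsilon).\tag{4.8}$$

Since $N\ge2\ell$, this finishes the proof unless ε is below a small absolute constant.

For such ε, (4.2), (4.7), and (4.8) give $\sum(\lambda+|\xi|)\le\ell/2$ and $Z\le\varepsilon\ell$. Thus $\sum\kappa\ge\ell/2$, while $\sum\kappa^2\le6\varepsilon\ell$ by (4.6). The Cauchy–Schwarz inequality yields $N\ge\ell/(24\varepsilon)$, and (4.8) completes the proof. ∎

## 5. MATCHING UPPER BOUNDS

To show that the lower bounds are sharp, we start from a routine variant of Newton path following. We use the following standard properties of $F$ [Nesterov and Nemirovskii (1994, Chapter 2)]. If $x$ is interior, $x'\in\mathcal P$, and $\|h\|_x<1$, then $x+h$ is interior and

$$\|\nabla F(x)\|_x^*\le\sqrt n,\qquad \nabla F(x)^T(x'-x)\le n,$$

$$\|\nabla F(x+h)-\nabla F(x)-Hh\|_{x+h}^*\le\left(\frac{\|h\|_x}{1-\|h\|_x}\right)^2.\tag{5.1}$$

We also need

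$$\|x'-x\|_x\le2n-\nabla F(x)^T(x'-x).\tag{5.2}$$

To see this, write $f_j(x')/f_j(x)=1+\xi_j-\kappa_j^2/2\ge0$, where $\xi_j$ is the linear term. Then $\xi_j\ge-1$ and $\|x'-x\|_x^2=\sum(\xi_j^2+\kappa_j^2)\le\sum(\xi_j+2)^2$. The right side of (5.2) equals $\sum(\xi_j+2)$.

Fix $0<\alpha\le\varepsilon/16$, and put $\sigma=\alpha^2/\sqrt n$ and $w=-\nabla F(x^0)$. Maintain scalars $t,\beta$, initially $1,0$, and the residual $g=\nabla F(x)+tw+\beta c$. An iteration is

$$\begin{gathered}h=\alpha a-H^{-1}\big[(1-\sigma)g+\sigma\nabla F(x)\big],\qquad x^+=x+h,\\ t^+=(1-\sigma)t,\qquad \beta^+=(1-\sigma)\beta+\alpha/\gamma.\end{gathered}\tag{5.3}$$

**PROPOSITION 5.1.** *Let $x^0$ have depth at most $L$, where $L\ge1+\ln n$. The iteration (5.3) is a θ-sequence satisfying $\|g\|_x^*\le3\alpha^2$ and $\|h-\alpha a\|_x\le4\alpha^2$. It reduces the gap by the factor $2^{-L}$ in $O(\sqrt nL/\alpha^2)$ steps.*

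*Proof.* The bound on $g$ implies the bound on $h-\alpha a$. Hence the step is θ-steep and $\|h\|_x\le5\alpha/4$. Since $\nabla F(x)+t^+w+\beta^+c=-Hh$, (5.1) restores the bound on $g$ at $x^+$.

The depth assumption gives $-n\le w^T(x-x^0)\le n2^L$ on $\mathcal P$. Thus $R=n(2^L+1)$ bounds both the range of $w^Tx$ and $\|w\|_x^*$. After $O(\sqrt nL/\alpha^2)$ steps we have $tR\le1/2$. From then on $\beta\gamma\le2\sqrt n$, and so $\beta^+\ge(1+\alpha/(4\sqrt n))\beta$.

If $\Delta_0$ is the initial gap, then $\gamma\le\Delta_0$ throughout, so $\beta\ge\alpha/\Delta_0$ after every step. For an optimal $x^*$, (5.2) gives

$$\beta c^T(x-x^*)\le\|x^*-x\|_x+\nabla F(x)^T(x^*-x)+tR\le3n.$$

A further $O(\sqrt n(L+\ln(1/\alpha))/\alpha)$ steps therefore suffice. ∎

With $\alpha=\varepsilon/16$, this matches Proposition 4.1. Its total length is $O(\sqrt nL/\varepsilon)$, which matches (3.6) when $m=1$. For linear programs we now show that the number of steps can be brought down to the same order, apart from a term independent of $L$.

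Return to the notation of LP. Call an iterate *straight* if

$$\|u-(e^Tu)\,u\circ u\|\le\alpha.$$

**PROPOSITION 5.2.** *On a linear program, all but $O(4^nn^{12}/\alpha^4)$ iterates of (5.3) are straight.*

*Proof.* Let $W$ be a matrix of full row rank with $n$ columns, let Π be the projector onto its nullspace, and let $z\in\mathbb R^n$. For each basis $B$, let $z^B$ be the basic solution of $Wz^B=Wz$. Jacobi's formula [see Ben-Tal and Teboulle (1990)] states that, for positive diagonal $Y$, the vector $YW^T(WYW^T)^{-1}Wz$ is the average of the $z^B$ with weights proportional to $\det(W_B)^2\prod_{j\in B}Y_{jj}$.

Let $\mathbb E$ denote this average at $Y=I$. Differentiating in $\ln Y_{jj}$ gives, for any vector $f$,

$$(\Pi f)_j\,(z-\Pi z)_j=\operatorname{Cov}\big(f^Tz^B,\mathbf 1_{j\in B}\big).\tag{5.4}$$

By Cramer's rule, each nonzero entry of $\det(W_B)W_B^{-1}W$ is a maximal minor of $W$, up to sign. Each minor occurs at most $n^2$ times as $B$ varies. Hence $\mathbb E\|z^B\|^2\le n^2\|z\|^2$.

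We apply this twice at each iterate.

(i) Take $W=AX$, $z=e$, and $f=Xc/\gamma$. The left side of (5.4) is $u_j(e-Pe)_j$. With $x^B$ the basic solutions of $Ax=b$, set

$$\varphi_B=f^T(z^B-e)=(c^Tx^B-c^Tx)/\gamma.$$

(ii) Let $W$ be $AX$ with the row $c^TX$ appended, and take $z=u$ and $f=X(tw+\beta c)$. Note that $\|P(f-e)\|\le3\alpha^2$. The left side of (5.4) is $u_j(Qf)_j$. With $k^B$ the basic solutions of $Ak=0$, $c^Tk=1$, set

$$\varphi_B=f^Tz^B=t\gamma\,(w^Tk^B+\beta/t).$$

In (i), $|\varphi_B|\le\|z^B-e\|$. In (ii), $|\varphi_B|\le\|Pf\|\,\|z^B\|$. So $\mathbb E\varphi_B^2\le4n^3$ in both cases.

In both cases, too, $\varphi_B=(\tau_B-\tau)/s$. Here the $\tau_B$ are at most $2^n$ fixed numbers, while τ decreases by at least $\alpha s/2$ on each iteration. The pair $(\tau,s)$ is $(c^Tx,\gamma)$ in (i) and $(-\beta/t,\,1/(t\gamma))$ in (ii).

Put $T=36n^4/\alpha$. Call an iterate *exceptional* if, in either case, two values $\varphi_B\in[-T,T]$ differ by more than $1/T$. If the corresponding $\tau_B$ differ by $\Delta$, then $\Delta/(2T)\le s<T\Delta$. Thus τ lies in a fixed interval of length $2T^2\Delta$ and moves by at least $\alpha\Delta/(4T)$. Each pair of bases accounts for at most $1+8T^3/\alpha$ iterates. The number of exceptional iterates is therefore $O(4^nn^{12}/\alpha^4)$.

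At any other iterate, choose $B_0$ with $\varphi_{B_0}^2\le4n^3$. The covariance in (5.4) is bounded in absolute value by

$$\mathbb E|\varphi_B-\varphi_{B_0}|\le\frac1T+2\,\mathbb E\big[|\varphi_B|\mathbf 1_{|\varphi_B|>T}\big]\le\frac{9n^3}T.$$

Finally,

$$u-(e^Tu)\,u\circ u=u\circ(e-Pe)+u\circ Qe.$$

The norm of the right side is at most $18n^{7/2}/T+3\alpha^2\le\alpha$. ∎

**PROPOSITION 5.3.** *On a linear program, from any point of depth at most $L$, where $L\ge1+\ln n$, there is a θ-sequence that reduces the gap by the factor $2^{-L}$ in*

$$O\!\left(\frac{\sqrt n\,L}{\varepsilon}+\frac{4^nn^{12}}{\varepsilon^4}\right)$$

*steps.*

*Proof.* Run (5.3) with α a small constant multiple of ε. Let $v=Xu/\gamma$, which is the solution of $Av=0$, $c^Tv=1$ of least local norm. With $\eta=X^{-1}h$ and componentwise division,

$$\|v^+-v\|_{x^+}=\gamma^{-1}\left\|Q^+\frac{u}{e+\eta}\right\|.$$

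All error terms below are in norm. At a straight iterate $|e^Tu|\ge1-\alpha$, and $\eta=-\alpha u+O(\alpha^2)$. Hence $\eta\circ u=-\chi u+O(\alpha^2)$, where $\chi=\alpha/e^Tu$ and $|\chi|\le2\alpha$.

The vector $(e+\eta)\circ u=(1-\chi)u+O(\alpha^2)$ lies in the span of the rows of $AX^+$ and $c^TX^+$, so $Q^+$ annihilates it. Thus $Q^+u=O(\alpha^2)$. Since $u/(e+\eta)=(1+\chi)u+O(\alpha^2)$, we conclude that

$$\|v^+-v\|_{x^+}=O(\alpha^2/\gamma).\tag{5.5}$$

Consider a block of at most $1/(4\alpha)$ consecutive steps from straight iterates. Mark quantities at its first point by a bar. Every partial sum of the steps has norm at most $\exp(5/16)-1<1/2$ at $\bar x$. So throughout the block, the local norm and γ are within a factor of 2 of their values at $\bar x$.

Summing (5.5) gives $v=\bar v+O(\alpha/\bar\gamma)$. Each step of the block therefore equals $\alpha(\gamma/\bar\gamma)\bar a+O(\alpha^2)$, and their sum makes an angle $O(\alpha)$ with $\bar a$. If $\alpha/\varepsilon$ is small enough, the block can be replaced by one θ-steep step.

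Cut each maximal run of straight iterates into blocks of $\lfloor1/(4\alpha)\rfloor$ steps and at most one shorter block. Keep all other steps. Propositions 5.1 and 5.2 give the stated count. ∎

Merging steps saves no linear algebra, so Proposition 5.3 is a statement about the shortest θ-sequence rather than about running time. Together with Proposition 3.2, it shows that for $\varepsilon\ge n^{-1/2}$ and sufficiently large $L$ the worst case for linear programs is $\Theta(\sqrt nL/\varepsilon)$. By Propositions 4.1 and 5.1, one quadratic constraint makes it $\Theta(\sqrt nL/\varepsilon^2)$. We do not know whether the additive term in Proposition 5.3 can be made polynomial, or whether the factor $m^{3/2}$ in Proposition 3.2 is needed.
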